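# No Local-to-Global Principle for Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of instance-optimality in differential privacy measure the difficulty of a dataset by that of a subproblem around it. We show that under $(\varepsilon,\delta)$-privacy such subproblems can miss essentially all of the difficulty. For every $\gamma<1$, every $N$, and every dimension $d$ up to a constant multiple of the sample size $n$, we construct a $\{0,1\}^d$-valued estimand of constant $\ell_1$-sensitivity with two properties. On any union of $N$ Hamming balls of radius $\gamma n$, a private mechanism attains error $O(\varepsilon^{-1}\log\frac1\delta)$. Yet every private mechanism has error $\Omega(d)$ on some dataset. No such separation holds at radius $n-o(n)$. Consequently, no local minimax benchmark is attainable in general, and the factor of about $d$ that the inverse sensitivity mechanism loses is necessary against all of them. The proof rests on a lifting theorem that makes any finite estimation problem locally easy while preserving its global difficulty. The separation extends to Rényi and concentrated privacy and to i.i.d. data.

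## 1 Introduction

We ask whether the difficulty of privately releasing a function $f(x)$ of a dataset $x\in\mathcal X^n$ can be read from the behavior of $f$ near individual datasets. Asi and Duchi [5], following Cai and Low [12], seek a benchmark for the error that

1. depends on the instance at hand;
2. cannot be beaten at one instance without a substantial loss at another;
3. is attained at all instances by a single mechanism.

Their candidate is the risk of the hardest two-point subproblem. They show that the local modulus of continuity governs it under pure, approximate and Rényi privacy, and that the inverse sensitivity mechanism nearly attains it for real-valued $f$.

Two points cannot detect dimension, so later work replaces the pair by a Hamming ball [6, 13]. Once the radius is large compared with the dimension, a ball contains the familiar hard families of datasets. One then expects that mechanisms tailored to individual balls can be merged into one that is nearly as good everywhere. Any attainability theorem needs at least the following weak form of this expectation: *if every ball is easy, then the whole problem is easy.*

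We show that this is false for approximate privacy. There are estimands for which the error on every ball of radius $0.99n$ is within a factor $O(\log\frac1\delta)$ of the error of a single counting query, while globally no mechanism improves on a constant output by more than a constant factor.

The reason is that a position in a tree is easy to release privately: choose a root and report a random ancestor. A finite regular graph of large girth looks like a tree near every vertex, but the local choices of root cannot be made consistently. We hide a hard problem in such a graph and place the graph inside $\mathcal X^n$.

### 1.1 Problem setting, definitions, and contributions

Datasets $x,x'\in\mathcal X^n$ are neighbors if their Hamming distance $d_{\rm ham}(x,x')$ is at most one.

**Definition 1.** A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\mathbb P(M(x)\in E)\le e^\varepsilon\,\mathbb P(M(x')\in E)+\delta$ for all neighbors $x,x'$ and all events $E$.

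Let $f$ take values in a metric space $(\mathcal T,d_{\mathcal T})$. Its local modulus of continuity is
$$\omega_f(x;k)=\sup\{d_{\mathcal T}(f(x),f(x')):d_{\rm ham}(x,x')\le k\}.$$
Its minimax risk on a set $U\subset\mathcal X^n$ is
$$\mathfrak M_f(U)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{x\in U}\ \mathbb E\,d_{\mathcal T}(M(x),f(x)).$$
Here $M$ may depend on $U$, but it must be private on all of $\mathcal X^n$.

**Definition 2.** A nonempty set is *$(r,N)$-local* if it is a union of at most $N$ Hamming balls of radius $r$. The *$(r,N)$-local minimax risk* at $x$ is
$$\mathcal R_{r,N}(x)=\sup\{\mathfrak M_f(U):U\text{ is }(r,N)\text{-local and }x\in U\}.$$

The benchmark of [5] is $\mathcal R_{0,2}$, and the neighborhood benchmark of [6, 13] is at most $\mathcal R_{r,1}$. Increasing $r$ or $N$ makes the benchmark easier to attain. As in [5], we allow a mechanism to compete with a larger privacy budget: it has *inflation* $A$ if it is $(A\varepsilon,A\delta)$-DP.

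#### 1.1.1 Contributions and outline

**Local and global risk.** Theorem 1 separates $\sup_x\mathcal R_{\gamma n,N}(x)$ from the global minimax risk by a factor linear in the dimension, for every $\gamma<1$ and every $N$. Section 2 deduces that inflation $\Omega(d/\log\frac1\delta)$ is necessary against each of these benchmarks, and that super-efficiency on very large sets can be essentially free.

**A lifting theorem.** Section 3 shows that every finite estimation problem lifts to one that is at least as hard globally, but whose local risks are bounded by the original modulus at distance $O(\varepsilon^{-1}\log\frac1\delta)$.

**Other models.** Section 4 treats Rényi privacy, concentrated privacy, and estimation from i.i.d. samples.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{dist}(x,U)=\min_{x'\in U}d_{\rm ham}(x,x')$. The path metric of a graph $\Gamma$ is $d_\Gamma$, and its girth is the length of its shortest cycle. The letter $C$ denotes a numerical constant. We do not optimize constants.

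### 1.2 Background and related work

The neighborhood benchmark originates in [6]. Dong and Yi [13] attain it for conjunctive queries, and Huang, Liang and Yi [18] attain a variant for means. McMillan, Smith and Ullman [20] and Asi et al. [7] develop population versions. For arbitrary vector-valued $f$, the inverse sensitivity mechanism attains the modulus at distance about $d/\varepsilon$ [8, 17]. For linear queries, the lower bounds of Hardt and Talwar [16] and of Nikolov, Talwar and Zhang [22] use only balls of radius $\mathrm{poly}(d)/\varepsilon$ and are tight up to polylogarithmic factors.

Some failures of local benchmarks are known. A ball whose radius is small relative to the dimension cannot detect the dimension. Dong and Yi [13] observe that the neighborhood risk of the median vanishes at constant datasets, which rules out multiplicative guarantees there. Closest to our result is the interior point problem of Bun et al. [10], which is trivial on small balls but requires a sample size growing with the iterated logarithm of the size of the range. Our estimand has bounded sensitivity, the radius may be arbitrarily large compared with the dimension, and the gap is between the *hardest* local subproblem and the whole problem.

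Our tools come from outside privacy. Moving toward a root is the standard proof that trees have Yu's property A [25], and Willett [24] shows that graphs of large girth lack this property. Arzhantseva, Guentner and Špakula [4] and Ostrovskii [23] embed such graphs in $\ell_1$ using mod-2 homology covers. We use the same covers. To reach a radius proportional to $n$, we combine them with a local lemma coloring in the style of [2] and the distance amplification of [1]. Preserving hardness while increasing girth is also the idea of the sparse incomparability lemma [21].

## 2 Local and global minimax risk

### 2.1 A separation at every radius

We prove our main result in Appendix A.1, using the tools of Section 3.

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $\varepsilon_0,\delta_0,c>0$ with the following property. For all positive integers $n,N$ and $2\le d\le cn$, there are a finite set $\mathcal X$ and a function $f:\mathcal X^n\to\{0,1\}^d$ such that:*

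*(a) Neighboring datasets satisfy $\|f(x)-f(x')\|_1\le6$.*

*(b) For every $(\gamma n,N)$-local set $U$, every $\varepsilon\in(0,1]$ and every $\delta\in(0,\frac12]$, some $(\varepsilon,\delta)$-DP mechanism $M_U:\mathcal X^n\to\{0,1\}^d$ satisfies, for all $x$ and with probability one,*
$$\|M_U(x)-f(x)\|_1\le\frac{C\log(1/\delta)}{\varepsilon}+\operatorname{dist}(x,U).$$

*(c) For every $p\in[1,\infty)$, every $(\varepsilon_0,\delta_0)$-DP mechanism $M:\mathcal X^n\to\mathbb R^d$ satisfies*
$$\max_x\ \mathbb E\|M(x)-f(x)\|_p\ge c\,d^{1/p}.$$

*Moreover, $\varepsilon_0\ge\frac18\log\frac1\gamma-O(1)$.*

One function $f$ serves for all $\varepsilon$ and $\delta$. The dimension may stay fixed as $n\to\infty$. At the other extreme, $d=\lfloor cn\rfloor$ gives local $\ell_1$-error $O(\varepsilon^{-1}\log\frac1\delta)$ and global error $\Omega(n)$. The last assertion shows that any constant budget, even $\varepsilon_0=100$, fails globally for some radius that is still linear in $n$.

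The radius is essentially the largest possible. Suppose that every ball of radius $r$ admits an $(\varepsilon,\delta)$-DP mechanism with risk at most $\alpha$. Reveal $n-r$ records chosen at random, fill the other positions with a default value, and run the mechanism for the ball with this center. The result is $(\varepsilon,\delta+1-r/n)$-DP and has risk at most $\alpha$ everywhere. So Theorem 1 cannot hold with $r=n-o(n)$.

We note two limitations. The theorem says nothing about pure privacy. Also, although $\mathcal X$ is finite and may be taken inside $[0,1]$, it is very large. We do not know whether a comparable gap at linear radius occurs for records of $\mathrm{poly}(n)$ bits.

### 2.2 Attainability and super-efficiency

We first consider requirement 3. The two corollaries below are proved in Appendix A.2.

**Corollary 1.** *Fix $\gamma\in(0,1)$, $p\in[1,\infty)$ and $B\ge1$. There is $c'>0$ such that the following holds for the function in Theorem 1, with $\ell_p$ loss. Let $\delta\le1/d$, and suppose $\varepsilon:=\log(1/\delta)/(c'd)\le1$. Then every mechanism satisfying*
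$$\mathbb E\|M(x)-f(x)\|_p\le B\cdot\mathcal R_{\gamma n,N}(x)\quad\text{for all }x$$
*has inflation $\Omega(d/\log\frac1\delta)$, with a constant depending only on $\gamma,p,B$.*

This nearly matches known upper bounds. Let $f$ take values in the unit ball of any norm on $\mathbb R^d$. With probability $1-\beta$, the $\rho$-smoothed inverse sensitivity mechanism with privacy parameter $\varepsilon'$ has error at most
$$\omega_f\Big(x;\tfrac2{\varepsilon'}\big(d\log(1+1/\rho)+\log(1/\beta)\big)\Big)+\rho$$
(see [8, Sec. 2]). For $\varepsilon\le1$ and $\delta\le\varepsilon/10$, the proof of [5, Thm. 2] gives $\omega_f(x;\lfloor1/\varepsilon\rfloor)\le16\,\mathcal R_{0,2}(x)$. Inflation $O(d\log\frac1\rho)$ therefore attains the two-point benchmark up to a constant factor and an additive $O(\rho)$. Enlarging the subproblem from two points to $N$ balls of radius $0.99n$ improves the worst-case inflation by at most logarithmic factors.

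One might abandon local minimax risks and look for some other attainable benchmark satisfying requirement 2. The next result shows that for our estimand, any attainable risk function can be lowered on a very large set with no compensating loss anywhere.

**Corollary 2.** *Let $f$ be as in Theorem 1, with $\ell_1$ loss. Let $\gamma'<\gamma$, $\varepsilon\le1$, $\delta\le\frac12$, and $\frac{C\log(1/\delta)}{(\gamma-\gamma')n}\le\varepsilon'\le1$. Put $\alpha=C\varepsilon^{-1}\log\frac1\delta$. For every $(\varepsilon,\delta)$-DP mechanism $M$ and every $(\gamma'n,N)$-local set $U'$, there is an $(\varepsilon+\varepsilon',2\delta)$-DP mechanism $M'$ whose risk is at most $\alpha$ on $U'$ and at most $\max\{\alpha,\mathbb E\|M(x)-f(x)\|_1\}$ at every $x$.*

If $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, we may center $U'$ at a dataset where $M$ has risk at least $cd$. The risk there falls to $\alpha$, at an additional privacy cost $\varepsilon'=O(n^{-1}\log\frac1\delta)$.

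## 3 Lifting and the ancestor mechanism

We describe the problem to be hidden by a graph with labeled vertices.

**Definition 3.** A *$\Delta$-system with labels in $\mathcal Y^m$* consists of a finite set $S$, maps $\sigma_1,\dots,\sigma_\Delta:S\to S$ with $\sigma_i^2=\mathrm{id}$, and a map $y:S\to\mathcal Y^m$. We require that the edges $\{s,\sigma_is\}$ connect $S$ and that $d_{\rm ham}(y(s),y(\sigma_is))\le1$ for all $s,i$.

**Theorem 2 (Lifting).** *For every $\Delta\ge1$ and $\gamma\in(0,1)$ there are $\kappa>0$ and an integer $L\ge1$, with $L=1$ if $\gamma\le2^{-13}\Delta^{-2}$, such that the following holds. For every $\Delta$-system with labels in $\mathcal Y^m$, every $n\ge m/\kappa$ and every $N$, there are a finite set $\mathcal X$ and a map $F:\mathcal X^n\to\mathcal Y^m$ such that:*

*(a) Neighboring datasets satisfy $d_{\rm ham}(F(x),F(x'))\le6$.*

*(b) For every $(\gamma n,N)$-local set $U$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, some $(\varepsilon,\delta)$-DP mechanism $M_U$ satisfies, for all $x$ and with probability one,*
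$$d_{\rm ham}(M_U(x),F(x))\le C\varepsilon^{-1}\log(1/\delta)+\operatorname{dist}(x,U).$$
*For each fixed value of its internal randomness, $M_U$ also satisfies (a).*

*(c) There are probability measures $(\mu_s)_{s\in S}$ on $\mathcal X^n$ such that $F=y(s)$ on the support of $\mu_s$, and each pair $\mu_s,\mu_{\sigma_is}$ can be coupled at Hamming distance at most $L$.*

Taking $S=\mathcal Y^m$ lifts an arbitrary estimand (Appendix A.2).

**Corollary 3.** *Let $\mathcal Y$ be finite and $g:\mathcal Y^m\to\mathcal T$. There is $\gamma>0$ such that, for all $N$ and all large $n$, some estimand $f:\mathcal X^n\to\mathcal T$ satisfies*
$$\mathfrak M_f(\mathcal X^n)\ge\mathfrak M_g(\mathcal Y^m)\qquad\text{and}\qquad\sup_x\mathcal R_{\gamma n,N}(x)\le\sup_{z}\,\omega_g\Big(z;\frac{C\log(1/\delta)}\varepsilon\Big)$$
*for all $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$.*

Thus any difficulty beyond that recorded by the modulus can be made invisible to local subproblems. We now give the construction, deferring proofs to Appendix B.

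### 3.1 A graph of datasets

Put
$$\gamma_+=\min\Big\{2\gamma,\frac{1+\gamma}2\Big\},\qquad R=\Big\lfloor\frac n{256\Delta^2}\Big\rfloor.$$

**Lemma 1.** *There is an integer $L=L(\Delta,\gamma)$, equal to $1$ if $\gamma\le2^{-13}\Delta^{-2}$, with the following property. For every $\Delta$-system, $n\ge256\Delta^2$ and $N$, there are a finite set $\mathcal X$, a set $V\subset\mathcal X^n$, involutions $\tau_1,\dots,\tau_\Delta$ of $V$, and a surjection $\operatorname{pr}:V\to S$ with $\operatorname{pr}\circ\,\tau_i=\sigma_i\circ\operatorname{pr}$. The graph $\Gamma$ on $V$ with edges $\{v,\tau_iv\}$ has girth greater than $4R$ and satisfies:*

*(i) $d_{\rm ham}(v,\tau_iv)\le L$ for all $v,i$;*

*(ii) if $u,v\in V$ and $d_{\rm ham}(u,v)<R/2$, then $d_\Gamma(u,v)\le2\,d_{\rm ham}(u,v)$;*

*(iii) for every $(\gamma_+n,N)$-local set $U_+$, the subgraph induced on $V\cap U_+$ is a forest.*

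We abbreviate $y(v)=y(\operatorname{pr}v)$ and take
$$\kappa=\min\Big\{2^{-13}\Delta^{-2},\ \frac{\gamma_+-\gamma}{16L}\Big\}.$$
Then $1\le m\le\kappa n$ implies
$$16m\le R\qquad\text{and}\qquad\gamma n+16Lm\le\gamma_+n.\tag{1}$$

### 3.2 The lifted estimand

On $V$ we want $F=y$. The local mechanisms must be accurate on entire balls, so we must also define $F$ off $V$. Rounding to the nearest point of $V$ need not be stable. We instead use a weighted center, an explicit form of the fact that metric trees admit Lipschitz retractions [14]. Write $\operatorname{len}(x)=\operatorname{dist}(x,V)$.

**Lemma 2.** *There is a map $x\mapsto v(x)\in V$, defined whenever $\operatorname{len}(x)\le m$ and equal to the identity on $V$, with the following property. If $x,x'$ are in its domain and $d_{\rm ham}(x,x')\le1$, then $v(x)$ and $v(x')$ are joined in $\Gamma$ by a path of length at most $5$, all of whose vertices are within Hamming distance $15Lm$ of $x$.*

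Fix a symbol $0\in\mathcal Y$. Let $\operatorname{erase}_j$ replace the first $\min\{j,m\}$ coordinates of a vector by $0$. Define
$$F(x)=\begin{cases}\operatorname{erase}_{\operatorname{len}(x)}\big(y(v(x))\big)&\text{if }\operatorname{len}(x)\le m,\\0^m&\text{otherwise.}\end{cases}\tag{2}$$

### 3.3 The ancestor mechanism

Given a $(\gamma n,N)$-local set $U$, enlarge its balls to radius $\gamma_+n$ and call their union $U_+$. Choose a root in each component of the forest induced on $V\cap U_+$. Let $\operatorname{anc}_j(v)$ be the vertex reached from $v$ by $j$ steps toward the root, stopping there if necessary.

Let $J,J'$ be independent, each with law
$$\mathbb P(J=j)\propto e^{-\varepsilon|j-k|/10}\quad(0\le j\le2k),\qquad k=4+\Big\lceil\frac{10}\varepsilon\log\frac{20}\delta\Big\rceil.\tag{3}$$
With $h(x)=\max\{\operatorname{len}(x),\operatorname{dist}(x,U)\}$, the mechanism is
$$M_U(x)=\begin{cases}\operatorname{erase}_{h(x)+J'}\big(y(\operatorname{anc}_J(v(x)))\big)&\text{if }h(x)\le m,\\0^m&\text{otherwise.}\end{cases}\tag{M}$$
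The erasure is a gradual version of the test in propose-test-release [15]. The output becomes constant before the ancestor ceases to be defined.

### 3.4 A hard system of bounded degree

The hypercube $\{0,1\}^d$ is hard to release, but it has degree $d$, and the constants in Theorem 2 depend on the degree. We therefore use a lamplighter graph: only the bit under a pointer can be flipped, and the pointer moves along an expander.

Marcus, Spielman and Srivastava [19, Thm. 1.1] prove that for every even $d$ and every $b\ge3$ there are perfect matchings $\pi_1,\dots,\pi_b$ between the two halves of $[d]$ with the following property. The average $Q$ of their adjacency matrices has, apart from the simple eigenvalues $\pm1$, only eigenvalues of modulus at most $2\sqrt{b-1}/b\le2/\sqrt b$. In particular, the union of the matchings is connected. Define a $(b+1)$-system by
$$S=\{0,1\}^d\times[d],\qquad y(z,j)=z,$$
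$$\sigma_i(z,j)=(z,\pi_i(j))\quad(i\le b),\qquad\sigma_{b+1}(z,j)=(z\oplus e_j,\,j).\tag{4}$$

**Proposition 1.** *Let $K\ge1$ and $b\ge2^{12}K^4$. Suppose a randomized map $\widetilde M:S\to\{0,1\}^d$ satisfies*
$$\mathbb P(\widetilde M(s)\in E)\le K\,\mathbb P(\widetilde M(\sigma_is)\in E)+\frac1{16K}\tag{5}$$
*for all $s,i,E$. Then, for $(z,j)$ uniform on $S$,*
$$\mathbb P\Big(d_{\rm ham}(\widetilde M(z,j),z)>2^{-11}K^{-4}d\Big)\ge\frac1{8K}.$$

See Appendix B.4 for the proof. Privacy forces an error under the pointer with constant probability. If there were few errors in total, they would reveal too much about the position of the pointer.

## 4 Other privacy definitions and sampling models

Asi and Duchi also state their lower bounds for Rényi privacy, which requires $D_\alpha(M(x)\|M(x'))\le\tau$ for neighbors, where $D_\alpha$ is the Rényi divergence of order $\alpha\ge1$. Recall that $\rho$-zero-concentrated privacy (zCDP) [11] requires this with $\tau=\alpha\rho$ for every $\alpha>1$. The separation survives, so it does not depend on allowing rare events of unbounded privacy loss. Proofs for this section are in Appendix C.

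**Proposition 2.** *Let $f$ be as in Theorem 1. For every $(\gamma n,N)$-local set $U$ and $\rho\in(0,1]$, some $\rho$-zCDP mechanism has $\ell_1$-risk $O(\rho^{-2}\log^2d)$ on $U$. Every mechanism that is Rényi private of some order $\alpha\ge1$ with $\tau\le2\delta_0^2$ has $\ell_1$-risk at least $cd$ on some dataset.*

For the population setting, let $P_x$ be the uniform distribution on $\{(i,x_i):i\in[n]\}$, and define the parameter $\theta(P_x)=f(x)$. The total variation distance between $P_x$ and $P_{x'}$ is $d_{\rm ham}(x,x')/n$.

**Proposition 3.** *Consider estimating $\theta(P)$ in $\ell_1$ from $\lceil n\log n\rceil$ i.i.d. observations, for $P$ in the model $\{P_x\}$. Let $\varepsilon\le1$ and $\delta\le\frac12$.*

*(a) The non-private minimax risk is at most $6$.*

*(b) On any union of $N$ total variation balls of radius $\gamma$ centered in the model, the $(\varepsilon,\delta)$-DP minimax risk is $O(\varepsilon^{-1}\log\frac1\delta)$.*

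*(c) If $\varepsilon+\delta\le\delta_0/(2\log n)$, the $(\varepsilon,\delta)$-DP minimax risk over the whole model is at least $cd$.*

## Appendix A. Proofs of the separations

We use group privacy in the following form. If $M$ is $(\varepsilon,\delta)$-DP and $d_{\rm ham}(x,x')\le L$, then
$$\mathbb P(M(x)\in E)\le e^{L\varepsilon}\,\mathbb P(M(x')\in E)+Le^{(L-1)\varepsilon}\delta.$$

### A.1 Proof of Theorem 1

We may assume $d$ is even, since otherwise we append a zero coordinate and halve $c$. For an integer $K\ge2$, put $\Delta_K=2^{12}K^4+1$. We choose the constants in two cases.

- If $\gamma\le2^{-13}\Delta_2^{-2}$, let $K$ be the largest integer with $\gamma\le2^{-13}\Delta_K^{-2}$. Then $L(\Delta_K,\gamma)=1$. Take $\varepsilon_0=\log K$ and $\delta_0=1/(16K)$. Maximality gives $(K+1)^8>2^{-39}/\gamma$, which proves the claim about $\varepsilon_0$.
- Otherwise let $K=2$ and $L=L(\Delta_2,\gamma)$. Take $\varepsilon_0=(\log2)/L$ and $\delta_0=1/(64L)$.

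Apply Theorem 2 to the system (4) with $b=2^{12}K^4$ and $m=d$, and put $f=F$. This gives (a) and (b) when $d\le\kappa n$.

For (c), let $M$ be $(\varepsilon_0,\delta_0)$-DP. Define $\widetilde M(s)$ by drawing $x\sim\mu_s$ and rounding each coordinate of $M(x)$ to the nearer of $0$ and $1$. In both cases, Theorem 2(c) and group privacy give (5). If $x\sim\mu_{(z,j)}$ then $f(x)=z$, and each wrongly rounded coordinate has error at least $\frac12$. Averaging over uniform $(z,j)$ and using Proposition 1,
$$\max_x\mathbb E\|M(x)-f(x)\|_p\ge\frac1{16K}\big(2^{-11}K^{-4}d\big)^{1/p}\ge2^{-15}K^{-5}d^{1/p}.$$
Take $c=\min\{\kappa,2^{-15}K^{-5}\}$. ∎

### A.2 Proofs of the corollaries

**Corollary 1.** The vector $M_U(x)-f(x)$ has entries in $\{-1,0,1\}$, so Theorem 1(b) gives $\mathcal R_{\gamma n,N}(x)\le(Cc'd)^{1/p}$. Choose $c'$ with $B(Cc')^{1/p}<c$. By Theorem 1(c), $M$ is not $(\varepsilon_0,\delta_0)$-DP. Its inflation therefore exceeds $\min\{\varepsilon_0/\varepsilon,\delta_0/\delta\}=\Omega(d/\log\frac1\delta)$. ∎

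**Corollary 2.** Let $U$ have the same centers as $U'$ and radius $\gamma n$. Draw $J$ from (3) with parameters $(\varepsilon',\delta)$. The assumption on $\varepsilon'$ ensures $2k\le(\gamma-\gamma')n$. Compute $\operatorname{dist}(x,U')+J$, which is $(\varepsilon',\delta)$-DP by (7) below. Run $M_U$ if this value is at most $2k$, and run $M$ otherwise.

Composition gives the privacy claim. If $x\in U'$, we always run $M_U$. Whenever we run $M_U$, we have $\operatorname{dist}(x,U')\le2k$, so $x\in U$ and the error is at most $\alpha$. ∎

**Corollary 3.** We may assume $|\mathcal Y|\ge2$. Take $S=\mathcal Y^m$ with the identity labeling. Use one involution for each coordinate and each pair of symbols, exchanging those symbols in that coordinate. Any two distinct neighbors in $\mathcal Y^m$ are related by one of these $\Delta$ involutions.

Apply Theorem 2 with $\gamma=2^{-13}\Delta^{-2}$, so that $L=1$, and put $f=g\circ F$. The mechanisms $g\circ M_U$ prove the local bound. If $M$ is $(\varepsilon,\delta)$-DP on $\mathcal X^n$, then drawing $x\sim\mu_s$ and returning $M(x)$ is $(\varepsilon,\delta)$-DP as a function of $s\in\mathcal Y^m$. Since $f(x)=g(s)$, this proves the global bound. ∎

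## Appendix B. Proofs for the construction

### B.1 Proof of Lemma 1

Note that $R\ge n/(512\Delta^2)$. Set
$$q=\Big\lceil\frac2{1-\gamma_+}\Big\rceil,\qquad G=2Nq(2R+1)+1>4R.$$

**Step 1: large girth.** This is the usual residual finiteness construction (cf. [9]). Call a word over $[\Delta]$ *reduced* if consecutive letters differ. Define an involution $\zeta_i$ on the reduced words of length at most $G$ as follows. It deletes the last letter if that letter is $i$. Otherwise it appends $i$, unless the word already has length $G$, in which case it does nothing.

Let $Z$ be the finite permutation group generated by the $\zeta_i$. A nonempty reduced product of at most $G$ generators moves the empty word, so it is not the identity. It therefore has no fixed point when acting on $Z$ by left multiplication.

Join $(s,\zeta)\in S\times Z$ to $(\sigma_is,\zeta_i\zeta)$ by an edge of *type* $i$. The resulting graph is simple and $\Delta$-regular, and has girth greater than $G$. Let $H$ be one of its components. Since $S$ is connected, $H$ projects onto $S$.

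**Step 2: coloring.** We claim that there is a coloring $\chi:E(H)\to[n]$ in which every path with $\ell\le R$ edges uses at least $\ell/2$ colors.

Color the edges independently and uniformly. If a path with $\ell$ edges fails, then at least $\ell/2$ of its edges repeat an earlier color. This has probability at most
$$2^\ell(R/n)^{\ell/2}\le(8\Delta)^{-\ell}.$$
Give such a path $P$ the weight $w_P=(4\Delta)^{-\ell}$. An edge lies on at most $\ell\Delta^{\ell-1}$ paths with $\ell$ edges, so the paths through it have total weight at most $\sum_{\ell\ge1}\ell4^{-\ell}<\frac12$. Hence, with the product over paths $P'$ that share an edge with $P$,
$$w_P\prod_{P'}(1-w_{P'})\ge(4\Delta)^{-\ell}2^{-\ell}\ge\mathbb P(P\text{ fails}).$$
This is the hypothesis of the general Lovász local lemma [3, Lemma 5.1.1]. So with positive probability no path fails.

**Step 3: datasets.** Fix a vertex $o$ of $H$. Let $V$ consist of the edge sets $A\subset E(H)$ whose set of odd-degree vertices is $\{o\}\triangle\{w\}$ for some vertex $w$. This vertex $w=w(A)$ is unique. Let $\tau_iA$ be obtained from $A$ by toggling the edge of type $i$ at $w(A)$, and let $\operatorname{pr}A$ be the $S$-coordinate of $w(A)$.

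Toggling moves $w(A)$ across that edge. So $\tau_i$ is an involution, $\operatorname{pr}\circ\,\tau_i=\sigma_i\circ\operatorname{pr}$, and $\Gamma$ has girth greater than $G$. Taking $A$ to be a path starting at $o$ shows that $\operatorname{pr}$ is surjective.

Encode $A$ by the $n$ records $A_j=A\cap\chi^{-1}(j)$. Let $t(A,A')$ be the number of indices $j$ with $A_j\ne A'_j$. Adjacent vertices of $\Gamma$ have $t=1$. We claim that
$$t(A,A')<R/2\quad\Longrightarrow\quad d_\Gamma(A,A')\le2\,t(A,A').\tag{6}$$

Indeed, $A\triangle A'$ uses exactly $t=t(A,A')$ colors. By Step 2 it contains no path with $R$ edges, and by the girth bound it then contains no cycle. It is thus a forest whose set of odd-degree vertices is $\{w(A)\}\triangle\{w(A')\}$. Such a forest is empty or is a single path from $w(A)$ to $w(A')$. Its length $\ell$ is less than $R$, so $\ell\le2t$. Toggling its edges in order leads from $A$ to $A'$, which proves (6).

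**Step 4: few distant vertices in a ball.** We arrange the following property:

($\ast$) No Hamming ball of radius $\gamma_+n$ contains $q$ points of $V$ at pairwise graph distance at least $R$.

By (6), any two such points have $t\ge R/2\ge an$, where $a=2^{-10}\Delta^{-2}$.

If $\gamma\le2^{-13}\Delta^{-2}$, keep the encoding of Step 3 and take $L=1$. The ball has diameter at most $4\gamma n<an$, so ($\ast$) holds.

Otherwise take $L=1+\lceil2q^2/a\rceil$. Let $\phi_1$ be the identity and $\phi_2,\dots,\phi_L$ independent uniform permutations of $[n]$. Fix sets $I,I'\subset[n]$ with $|I|\ge an$ and $|I'|\ge n/q^2$. The probability that $\phi_l(I')\cap I=\emptyset$ for all $l$ is at most $(1-a)^{(L-1)n/q^2}\le e^{-2n}$. There are at most $4^n$ such pairs, so we can fix permutations for which this never happens.

Now encode $A$ by the dataset whose $j$th record is $(A_{\phi_1(j)},\dots,A_{\phi_L(j)})$. The Hamming distance between two encodings lies between $t$ and $Lt$. If $t\ge an$, the encodings agree in fewer than $n/q^2$ positions.

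Suppose that ($\ast$) fails. Each of the $q$ points agrees with the center of the ball in at least $(1-\gamma_+)n$ positions, and any two of these sets of positions overlap in fewer than $n/q^2$. Inclusion–exclusion gives
$$n\ge q(1-\gamma_+)n-\binom q2\frac n{q^2}\ge\frac32n,$$
a contradiction.

In both cases we identify $V$ with its image in $\mathcal X^n$. Properties (i) and (ii) follow from $t\le d_{\rm ham}\le Lt$ and (6).

**Step 5: local sets are forests.** In each of the $N$ Hamming balls of $U_+$, take a maximal set of points of $V$ at pairwise graph distance at least $R$. By ($\ast$), $V\cap U_+$ is covered by at most $Nq$ graph balls of radius $R$. Let $\Gamma'$ be the subgraph induced on their union.

A shortest path in $\Gamma'$ has at most $2R+1$ vertices in each of these balls. So each component of $\Gamma'$ has diameter less than $Nq(2R+1)$. A graph of diameter $D$ that contains a cycle contains one of length at most $2D+1$. Since $\Gamma$ has girth greater than $G$, the graph $\Gamma'$ is a forest. This proves (iii). ∎

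### B.2 Proof of Lemma 2

We regard the edges of a tree as unit intervals.

**Centers in trees.** Let $T$ be a finite tree and $\Phi(u)=\max_{v\in W}\{d_T(u,v)-a_v\}$, where $W$ is a nonempty set of vertices and $a_v\in\mathbb R$. If $u^\star$ minimizes $\Phi$ on $T$, then
$$\Phi(u)\ge\Phi(u^\star)+d_T(u,u^\star)\qquad\text{for all }u\in T.$$
To see this, let $u\ne u^\star$. If every $v$ attaining the maximum at $u^\star$ lay in the component of $T\setminus\{u^\star\}$ containing $u$, a small step toward $u$ would decrease $\Phi$. So some such $v$ has $d_T(u,v)=d_T(u,u^\star)+d_T(u^\star,v)$, which gives the inequality.

In particular the minimizer is unique. Adding the inequalities for two such functions $\Phi,\Phi'$ shows that their minimizers are at distance at most $\sup_T|\Phi-\Phi'|$.

**Definition of $v(x)$.** Suppose $\operatorname{len}(x)\le m$, and let
$$W_x=\{v\in V:d_{\rm ham}(x,v)\le3\operatorname{len}(x)\}.$$
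By (1) and Lemma 1(ii), any subset of $V$ of Hamming diameter at most $7m$ has graph diameter at most $14m<R$. Since the girth exceeds $4R$, the geodesics between its points are unique and form a tree whose metric agrees with $d_\Gamma$.

Let $T_x$ be this tree for $W_x$, and let $u(x)\in T_x$ minimize
$$\Phi_x(u)=\max_{v\in W_x}\{d_\Gamma(u,v)-4\,d_{\rm ham}(x,v)\}.$$
Let $v(x)$ be a vertex of $T_x$ nearest to $u(x)$, with ties broken by a fixed rule. If $x\in V$, then $W_x=\{x\}$ and $v(x)=x$.

**Stability.** Let $x,x'$ be as in the lemma. The set $W=W_x\cup W_{x'}$ has Hamming diameter at most $6m+1\le7m$, so it spans a tree $T$ containing $T_x$ and $T_{x'}$. Projection onto $T_x$ does not increase the distance to any point of $W_x$. So $u(x)$ also minimizes $\Phi_x$ on $T$.

Let $v_0\in V$ be nearest to $x$, and write $\lambda=\operatorname{len}(x)$. If $v\in W\setminus W_x$, then $d_{\rm ham}(x,v)>3\lambda$. Lemma 1(ii) then gives, for all $u\in T$,
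$$d_\Gamma(u,v)-4d_{\rm ham}(x,v)\le d_\Gamma(u,v_0)+2\big(\lambda+d_{\rm ham}(x,v)\big)-4d_{\rm ham}(x,v)\le d_\Gamma(u,v_0)-4\lambda.$$
The right side is the term of $\Phi_x$ indexed by $v_0$. So on $T$ we may take the maximum defining $\Phi_x$ over all of $W$.

The same holds for $x'$, and hence $|\Phi_x-\Phi_{x'}|\le4$ on $T$. Therefore $d_T(u(x),u(x'))\le4$ and $d_T(v(x),v(x'))\le5$.

Finally, every vertex of $T$ is within graph distance $14m$ of $v_0$. By Lemma 1(i), it is within Hamming distance $m+14Lm\le15Lm$ of $x$. ∎

### B.3 Proof of Theorem 2

**Part (a).** Let $x,x'$ be neighbors. If both have $\operatorname{len}\ge m$, then $F(x)=F(x')=0^m$. Otherwise both have $\operatorname{len}\le m$. By Lemma 2 the labels in (2) then differ in at most five coordinates, and the erasure lengths differ by at most one.

**Part (c).** Let $\mu_s$ be uniform on $\operatorname{pr}^{-1}(s)$, where $F=y(s)$. The map $\tau_i$ is a bijection from this fiber to the fiber of $\sigma_is$. By Lemma 1(i), it moves each dataset by at most $L$.

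**Part (b): the mechanism is well defined.** Suppose $h(x),h(x')\le m$ and $d_{\rm ham}(x,x')\le1$, allowing $x=x'$. The path in Lemma 2 is within distance $16Lm$ of $U$, so it lies in $U_+$ by (1). Thus $v(x)$ and $v(x')$ lie in one component of the forest, at distance at most $5$.

**Part (b): privacy.** The normalizing constant in (3) is at least one, so
$$\mathbb P(J\notin[5,2k-5])\le10\,e^{-\varepsilon(k-4)/10}\le\delta/2.$$
For $j\in[5,2k-5]$ and $|t|\le5$ we have $\mathbb P(J=j)\le e^{\varepsilon/2}\,\mathbb P(J=j+t)$. Hence, if two functions $\psi,\psi'$ satisfy $\psi(j)=\psi'(j+t)$ for some fixed $|t|\le5$ and all $j\ge5$, then for every event $E$,
$$\mathbb P(\psi(J)\in E)\le e^{\varepsilon/2}\,\mathbb P(\psi'(J)\in E)+\delta/2.\tag{7}$$

Let $x,x'$ be neighbors, so that $|h(x)-h(x')|\le1$. If both have $h\ge m$, both outputs equal $0^m$. Otherwise both have $h\le m$. Let $v(x)$ and $v(x')$ lie $i$ and $i'$ steps below their nearest common ancestor. Then $i+i'\le5$, and
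$$\operatorname{anc}_j(v(x))=\operatorname{anc}_{j-i+i'}(v(x'))\qquad\text{for }j\ge i.$$
So (7) applies to $\operatorname{anc}_J(v(x))$ and $\operatorname{anc}_J(v(x'))$. It also applies to $h(x)+J'$ and $h(x')+J'$. The output (M) is a fixed function of these two independent quantities, so composition gives $(\varepsilon,\delta)$-privacy.

Each map $\operatorname{anc}_j$ sends adjacent vertices to adjacent or equal vertices. So for fixed $(J,J')$, the argument for part (a) also applies to $M_U$.

**Part (b): accuracy.** Note that $0\le h(x)-\operatorname{len}(x)\le\operatorname{dist}(x,U)$. If $h(x)\le m$, the labels in (2) and (M) differ in at most $2k$ coordinates, and the erasure lengths differ by at most $2k+\operatorname{dist}(x,U)$. If $h(x)>m$, then $M_U(x)=0^m$, while $F(x)$ has at most $\max\{m-\operatorname{len}(x),0\}\le\operatorname{dist}(x,U)$ nonzero coordinates. In both cases the error is at most $4k+\operatorname{dist}(x,U)$, and $4k\le C\varepsilon^{-1}\log\frac1\delta$. ∎

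### B.4 Proof of Proposition 1

Put $\eta=1/(16K)$ and $\beta=2^{-11}K^{-4}$. Draw $(z,j)$ uniformly and $t\sim\widetilde M(z,j)$. Let $W=W(z,t)=\{i:t_i\ne z_i\}$ be the set of errors.

**The bit under the pointer is often wrong.** Apply (5) to $\sigma_{b+1}$ and the event $\{t:t_j=z_j\}$, and average over $(z,j)$. This gives $\mathbb P(j\notin W)\le K\,\mathbb P(j\in W)+\eta$. Hence
$$\mathbb P(j\in W)\ge\frac{1-\eta}{1+K}\ge\frac1{4K}.\tag{8}$$

**The pointer is rarely in a small error set.** Let $\mathcal E=\{j\in W,\ |W|\le\beta d\}$, and write $P_{z,j}$ for the law of $\widetilde M(z,j)$. Fix $z,j$ and $i\le b$. For any set $E$ of outputs, split $E$ according to which of $P_{z,j}(t)$ and $P_{z,\pi_i(j)}(t)$ is smaller, and apply (5) to the part where the latter is smaller. This gives
$$\sum_{t\in E}\sqrt{P_{z,j}(t)P_{z,\pi_i(j)}(t)}\ \ge\ \sum_{t\in E}\min\{P_{z,j}(t),P_{z,\pi_i(j)}(t)\}\ \ge\ \frac{P_{z,j}(E)-\eta}K.$$

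Define $u_{z,t}\in\mathbb R^d$ by $u_{z,t}(j)=\big(P_{z,j}(t)/(d2^d)\big)^{1/2}$, so that $\sum_{z,t}\|u_{z,t}\|_2^2=1$. Let $\Pi_W$ be the projection onto the coordinates in $W$. Take $E$ to be the set of $t$ for which $\mathcal E$ holds, and average over $z$, $j$ and $i$:
$$\frac{\mathbb P(\mathcal E)-\eta}K\le\sum_{z,t:\,|W(z,t)|\le\beta d}\big\langle u_{z,t},\ \Pi_{W(z,t)}Q\,u_{z,t}\big\rangle\le\max_{|W|\le\beta d}\|\Pi_WQ\|_{\rm op}.$$

Write $Q=Q_0+Q_1$, where $Q_0$ is the part belonging to the eigenvalues $\pm1$. Then $\|Q_1\|_{\rm op}\le2/\sqrt b\le1/(32K^2)$. Each row of $Q_0$ has $d/2$ entries equal to $2/d$ and all others zero. So for $|W|\le\beta d$, the Frobenius norm of $\Pi_WQ_0$ is at most $\sqrt{2\beta}=1/(32K^2)$. Therefore
$$\mathbb P(\mathcal E)\le\eta+\frac1{16K}=\frac1{8K}.$$
Subtracting this from (8) gives $\mathbb P(|W|>\beta d)\ge1/(8K)$. ∎

## Appendix C. Proofs for other models

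### C.1 Proof of Proposition 2

Set
$$\varepsilon_1=6\log d,\qquad\lambda=\varepsilon_1/\rho,\qquad\varepsilon=\rho/4,\qquad\delta=\tfrac\varepsilon4e^{-\lambda\varepsilon_1}.$$
Run $M_U$ with parameters $(\varepsilon,\delta)$, and flip each output bit independently with probability $1/(d+1)$. The risk on $U$ is at most $C\varepsilon^{-1}\log\frac1\delta+1=O(\rho^{-2}\log^2d)$.

The resulting mechanism is $(\varepsilon,\delta)$-DP. It is also $(\varepsilon_1,0)$-DP, because for fixed $(J,J')$ the outputs of $M_U$ on neighbors differ in at most six bits.

Let $P,P'$ be its output laws on two neighbors, and let $E=\{P/P'>e^{2\varepsilon}\}$. Then $P(E)\le e^{-\varepsilon}P(E)+\delta$, so $P(E)\le2\delta/\varepsilon$. Thus
$$\mathbb E_P\big[(P/P')^\lambda\big]\le e^{2\lambda\varepsilon}+\frac{2\delta}\varepsilon e^{\lambda\varepsilon_1}=e^{2\lambda\varepsilon}+\tfrac12\le e^{2\lambda\varepsilon+1/2}.$$
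For $\alpha\le1+\lambda$, monotonicity of the Rényi divergence in its order gives $D_\alpha(P\|P')\le2\varepsilon+\frac1{2\lambda}\le\rho$. For larger $\alpha$ we have $D_\alpha(P\|P')\le\varepsilon_1\le\alpha\rho$. So the mechanism is $\rho$-zCDP.

For the lower bound, monotonicity and Pinsker's inequality show that a Rényi private mechanism with $\tau\le2\delta_0^2$ is $(0,\delta_0)$-DP. Theorem 1(c) applies. ∎

### C.2 Proof of Proposition 3

Let $n'=\lceil n\log n\rceil$. From a sample, form $\hat x\in\mathcal X^n$ by taking $\hat x_i$ from the first observation with index $i$, or a default value if there is none. Changing one observation changes at most two coordinates of $\hat x$. Under $P_x$ we have $\mathbb E\,d_{\rm ham}(\hat x,x)\le ne^{-n'/n}\le1$.

(a) By Theorem 1(a), the estimator $f(\hat x)$ has risk at most $6$.

(b) The union of total variation balls corresponds to a $(\gamma n,N)$-local set $U$. Return $M_U(\hat x)$ with parameters $(\varepsilon/2,\delta/4)$, which is $(\varepsilon,\delta)$-DP by group privacy. For $x\in U$, Theorem 1(a) and (b) bound its error by $O(\varepsilon^{-1}\log\frac1\delta)+7\,d_{\rm ham}(\hat x,x)$.

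(c) Changing one observation changes the law of an $(\varepsilon,\delta)$-DP estimator by at most $\varepsilon+\delta$ in total variation. For neighbors $x,x'$, samples from $P_x$ and $P_{x'}$ can be coupled to differ in at most $n'/n\le2\log n$ observations on average. Running the estimator on a sample from $P_x$ is therefore a $(0,\delta_0)$-DP mechanism of $x$, and Theorem 1(c) applies. ∎
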